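# Momentum Attains the Speed Limit of Natural Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum has been proposed as a model of intergenerational memory that speeds up evolution. We determine the largest speed-up that any heritable memory can provide. Individuals may carry arbitrary hidden states, but they inherit only from their parents and never observe the landscape, and the selected trait has small sub-Gaussian variance $v$. On log-concave fitness peaks with condition number $\kappa$, the least number of generations needed to come within $\varepsilon$ of the optimum is
$$(2+o(1))\,\frac{\log_2(1/v)\,\ln(1/\varepsilon)}{-\ln(1-\kappa^{-1/2})},$$
and a heritable form of momentum attains it. By comparison, Fisher's infinitesimal model needs order $\kappa/v$ generations, and memory inherited from a single parent does not reduce this order. Ordinary parental effects from both parents give $\sqrt{\kappa/v}$. The logarithmic law extends to games that are not gradient flows, and heritable momentum converges on the rock-paper-scissors landscape.

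## 1 Introduction

Under weak selection the mean of a heritable trait follows the gradient of log fitness, with the genetic variance as its learning rate [2]. Since momentum improves gradient methods, it is natural to ask whether populations can benefit from it too. Harper and Safyan [1] added momentum $\beta$ to the replicator and projection dynamics and found that the time to converge shrinks by a factor of about $1-\beta$. They suggested that this could help explain epigenetic and cultural inheritance.

Two obstacles separate that result from its biological interpretation. First, their momentum acts on the population as a whole, whereas an organism receives information only from its parents. Second, the same speed-up is available from a larger learning rate. We therefore fix the standing variance $v$, require all memory to pass from parent to child, and ask how fast a population can adapt.

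We answer this question over all mechanisms of memory, including nonlinear and non-Gaussian ones of unlimited capacity. For a peak with condition number $\kappa$, the time scales are as follows.

| Inheritance | Generations per $e$-fold gain in accuracy |
|---|---|
| Two parents, infinitesimal model | order $\kappa/v$ |
| One parent, any memory | at least order $\kappa/v$ |
| Two parents, tuned parental effect | order $\sqrt{\kappa/v}$ |
| Two parents, best possible memory | about $2\sqrt\kappa\,\log_2(1/v)$ |

The last entry has an informational explanation. One generation of selection writes an amount of information of order $v$ into the population. Moving the mean trait a unit distance requires an amount of order $1/v$. Mating can at most double the information, so each gradient step costs $\log_2(1/v^2)$ generations. Momentum then makes the best use of these steps.

We first define inheritance systems and analyze two forms of heritable momentum. We then prove the matching lower bound, which gives the main result, Theorem 4. Finally we treat frequency-dependent selection and finite populations.

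Time lags and altered responses to selection are well known in Gaussian models of maternal effects [3, 4]. For the memoryless infinitesimal model, convergence rates on strongly log-concave peaks were proved in [5, 6]. Other work studies learning from ancestors [7], evolutionary derivations of optimizers [8], and trade-offs in non-genetic inheritance [9]. Informational limits on selection appear in [10, 11], and speed-ups from recombination in discrete models in [12, 13]. We know of no earlier determination of the optimal rate over all mechanisms of heritable memory.

Several ingredients come from optimization. We use the triple momentum method [14], a form of the Lyapunov function in [15], and the hard functions of Drori and Taylor [16], to which we add margins in the manner of [17, 18]. Estimating gradients from random perturbations [19] and suppressing noise by recombination [20] are standard in evolution strategies.

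The new results are (1) a lower bound for arbitrary heritable memory, (2) an inheritance rule that matches it, including the leading constant, and (3) a global square-root acceleration theorem for parental effects that needs no Gaussian approximation.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Gradient Descent with Momentum

Fix $\kappa\ge4$ and write $\mu=1/\kappa$, $\theta=\sqrt\mu$ and $\rho=1-\theta$. Let $\mathcal V_\kappa$ be the set of $\mu$-strongly convex functions $V:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient whose minimizer $\hat x$ satisfies $|\hat x|\le1$. Gradient descent with momentum is
$$z'=\beta z-\alpha\nabla V(u+\gamma z),\qquad u'=u+z'.\tag{1}$$
Polyak momentum has $\gamma=0$ and Nesterov momentum has $\gamma=\beta$. The triple momentum method [14] has
$$\alpha=1+\rho,\qquad \beta=\frac{\rho^2}{2-\rho},\qquad\gamma=\frac\beta\alpha.\tag{2}$$

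### 2.2 Replicator Dynamics with Inheritance

An *inheritance system* consists of:

- a measurable space of types;
- a measurable map assigning to each type a trait $x\in\mathbb R^d$;
- a founding distribution $\pi_0$ of types;
- a Markov kernel $\mathcal M$ giving the type of a child from the types of its two parents.

These may depend on $\kappa$, $d$, $v$ and $\varepsilon$, but not on the landscape. A type may contain genes, epigenetic marks, a clock or an entire pedigree. The system has *one parent* if $\mathcal M$ ignores its second argument.

The fitness of trait $x$ is $e^{-V(x)}$. Each generation consists of the discrete replicator equation followed by random mating:
$$S_V\pi=\frac{e^{-V(x)}\,\pi}{\mathbb E_\pi e^{-V(x)}},\qquad \pi_{t+1}=(S_V\pi_t\otimes S_V\pi_t)\,\mathcal M .$$
We write $\bar x_t$ for the mean trait of $\pi_t$.

A population is *$v$-narrow* if
$$\ln\mathbb E_\pi e^{\lambda\cdot(x-\bar x)}\le v|\lambda|^2/2\quad\text{for all }\lambda\in\mathbb R^d .$$
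For a Gaussian trait this says that the variance is at most $v$ in every direction. Hidden variation is not restricted.

A system is *$v$-gradual* if, on every landscape in the class, every generation is $v$-narrow and has $|\bar x_t|\le v^{-1/4}$. The second condition excludes excursions to extremely low fitness. The *optimal time* $T^*$ is the least $t$ for which some $v$-gradual system has $|\bar x_t-\hat x|\le\varepsilon$ for all $V\in\mathcal V_\kappa$.

### 2.3 Information Divergences

For two populations, let $H=\|\sqrt\pi-\sqrt{\pi'}\|_2$ be their Hellinger distance. Their Rényi divergence of order $1/2$ is [23]
$$D(\pi,\pi')=-2\ln(1-H^2/2)=\min_\nu\big[D_{KL}(\nu\|\pi)+D_{KL}(\nu\|\pi')\big].\tag{3}$$
This divergence is additive over products and does not increase under a Markov kernel. Hence mating multiplies each of $D$ and $H^2$ by at most 2. With one parent it increases neither.

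If $\pi$ is $v$-narrow, the Donsker–Varadhan inequality gives $|\mathbb E_\nu x-\bar x|^2\le2vD_{KL}(\nu\|\pi)$. Two $v$-narrow populations therefore satisfy
$$|\bar x-\bar x'|\le2\sqrt{vD(\pi,\pi')}.\tag{4}$$

## 3 Evolutionary Dynamics with Heritable Momentum

To make momentum heritable, we replace the gradient in Equation 1 by a random mutation. Angle brackets denote the average over the two parents. Proofs not given in the text are in the supplement.

### 3.1 Parental Effects as Polyak Momentum

Let a type be a pair $(x,z)$, and let the child have type
$$z'=\beta\langle z\rangle+\xi,\qquad x'=\langle x\rangle+z',\qquad\xi\sim N(0,\sigma^2I).\tag{5}$$
For $\beta=0$ this is Fisher's infinitesimal model. In general $a=(1-\beta)x+\beta z$ is an ordinary breeding value, since $a'=\langle a\rangle+\xi$, and the trait is $x'=a'+\beta\langle x\rangle$. So Equation 5 is a two-parent version of the maternal effect model of [3], with the strength of the effect as the momentum.

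We found the population at its neutral equilibrium $N(0,P\otimes I)$ with trait variance $v$, where
$$P=\frac v{2+\beta}\begin{pmatrix}2+\beta&1\\1&1-\beta/2\end{pmatrix},\qquad\sigma^2=(1-\beta^2/2)P_{22}.$$

**Theorem 1.** *Let $v\le c/\kappa$ and $0\le\beta\le1-\sqrt{v/\kappa}$. For every $V\in\mathcal V_\kappa$, all generations of Equation 5 are $v$-narrow, and*
$$|\bar x_t-\hat x|\le C\sqrt\kappa\,\exp\Big(-\frac{c\,v\,t}{\kappa(1-\beta)}\Big)+C\kappa\sqrt{vd}.$$
*Conversely, let $V=\frac\mu2|x-\hat x|^2$ with $|\hat x|=1$. For any $\beta\in[0,1)$, coming within $1/2$ of $\hat x$ takes at least $c\max\{(1-\beta)\kappa/v,\sqrt{\kappa/v}\}$ generations.*

Thus the factor $1-\beta$ of [1] holds for individual inheritance at fixed variance, up to constants. It continues to hold until the time scale has fallen to its square root.

### 3.2 Delayed Momentum

A faster system averages each mutation over many ancestors before acting on it. Let $0<\alpha\le2$ and $\beta,\gamma\in[0,1]$, and set $n=\lceil2\log_2(10/v)\rceil$. A type has $n$ blocks $(u,z,\xi)\in\mathbb R^{3d}$, numbered $0,\dots,n-1$.

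- The trait is $x=u+\gamma z+\xi$, read from block 0.
- Block $i+1$ of a child is the average of its parents' blocks $i$.
- Block 0 of a child is computed from its parents' blocks $n-1$ by
$$z'=\beta\langle z\rangle+\frac{3\alpha}v\langle\xi\rangle,\qquad u'=\langle u\rangle+z',\qquad\xi'\sim N\big(0,\tfrac v3I\big).\tag{6}$$

In the founding population the blocks are independent, and block $i$ has law $N(0,2^{-i}\frac v3I)$.

**Theorem 2.** *Let $v\le c/\kappa$ and use the parameters in Equation 2. For every $V\in\mathcal V_\kappa$, all generations are $v$-narrow, and*
$$|\bar x_t-\hat x|\le C\sqrt\kappa\,\big(1-\kappa^{-1/2}+Cv\sqrt\kappa\big)^{\lfloor t/n\rfloor}+C\kappa\sqrt{vd}.$$

## 4 Effect of Memory on Rate of Convergence

### 4.1 Time to Converge

The next theorem shows that no inheritance system can improve on either the delay or the contraction factor in Theorem 2.

**Theorem 3.** *Let $0<\delta\le1/8$, $q=\sqrt{\rho^2-2\delta\theta}$ and $n=\lfloor2\log_2(c\delta/v)\rfloor\ge1$. Suppose that $d\le v^{-1/2}$ and that the positive integer $N$ satisfies*
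$$N\log_2\frac1v\le c\,\min\Big\{d,\ v^{-1/5},\ \frac{\delta^2q^{2N}}{\kappa^2v}\Big\}.$$
*Then for every $v$-gradual system there is a $V\in\mathcal V_\kappa$ on which $|\bar x_t-\hat x|\ge q^N/(2\sqrt\kappa)$ for all $t\le Nn$.*

Together the two bounds determine the optimal time, for accuracies almost down to the width $\sqrt{vd}$ of the population.

**Theorem 4.** *Fix $\kappa\ge4$ and $0<b<1/2$. Let $v\to0$ and $\varepsilon\to0$ with*
$$\ln^3(1/v)\le d\le v^{-1/2},\qquad\varepsilon\ge v^b\sqrt d.$$
*Then*
$$T^*=(2+o(1))\,\frac{\log_2(1/v)\,\ln(1/\varepsilon)}{-\ln(1-\kappa^{-1/2})},$$
*and delayed momentum attains this value.*

*Proof.* For small $v$, Theorem 2 shows that delayed momentum is $v$-gradual. Its last term is $o(\varepsilon)$, which gives the upper bound.

For the lower bound, fix $\delta$ and take the largest $N$ with $q^N/(2\sqrt\kappa)>\varepsilon$. Then $N\sim\ln(1/\varepsilon)/\ln(1/q)$ is at most of order $\ln(1/v)$, and $q^{2N}/v\ge v^{2b-1}$. So Theorem 3 applies and gives $T^*>Nn$. Now let $\delta\to0$. ∎

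The second parent is essential.

**Theorem 5.** *Let $d\le v^{-1/2}$ and $B\ge1$. Suppose a one-parent system stays $v$-narrow with $|\bar x_t|\le B$ on all of $\mathcal V_\kappa$. Then for each $t\le c\kappa/(Bv)$ there is a $V\in\mathcal V_\kappa$ with $|\bar x_t-\hat x|>1/2$.*

For bounded $B$ this is the time scale of the infinitesimal model, so memory gives a clonal population no gain in order.

## 5 Heritable momentum can turn cycling into convergence

Now let the fitness of trait $x$ be $\exp(x\cdot f(\bar x))$, as when $x$ is a strategy played against the population. Let $\mathcal F_\kappa$ be the set of 1-Lipschitz maps $f:\mathbb R^d\to\mathbb R^d$ that satisfy
$$(f(y)-f(y'))\cdot(y-y')\le-\mu|y-y'|^2$$
and whose zero $\hat x$ lies in the unit ball. Then $\hat x\cdot f(y)>y\cdot f(y)$ for $y\ne\hat x$, so $\hat x$ is an evolutionarily stable state. The map $f$ need not be a gradient.

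**Theorem 6.** *Let $v\le c/\kappa$.*

1. *For every $f\in\mathcal F_\kappa$, delayed momentum with $(\alpha,\beta,\gamma)=(1/6,0,1)$ stays $v$-narrow and satisfies $|\bar x_t-\hat x|\le C(1-c/\kappa)^{\lfloor t/n\rfloor}$.*
2. *In the regime of Theorem 4, the optimal time over $\mathcal F_\kappa$ is eventually within absolute constant factors of $\kappa\log_2(1/v)\ln(1/\varepsilon)$.*
3. *On the rock-paper-scissors landscape, written as $f(y)=i(y-\hat x)$ on $\mathbb C=\mathbb R^2$ with $\hat x\neq0$, the mean of the system in part 1 converges to $\hat x$. The mean of the infinitesimal model diverges.*

As in the computations of [1], convergence on this landscape comes from the look-ahead term.

## 6 Discussion

At fixed standing variance, heritable memory can accelerate adaptation exponentially, provided that each individual has two parents. Among all such mechanisms, a linear momentum rule is asymptotically optimal. The logarithmic time is also attainable in finite populations.

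**Theorem 7.** *Fix $\kappa$, $d$ and $k$. Consider $\lceil v^{-2}\rceil$ individuals, with each child choosing two parents independently in proportion to fitness. There is an inheritance system for which, on each $V\in\mathcal V_\kappa$, the following holds with probability tending to 1 as $v\to0$. Up to generation $k\lceil8\log_2(1/v)\rceil$, the traits in each generation have diameter at most $C\sqrt{vd}$. In the last of these generations they all lie within $C\sqrt\kappa\rho^k$ of $\hat x$.*

The results have limits. They concern quantitative traits and do not assert convergence of the whole distribution of types. The lower bounds assume an infinite, randomly mating population with sub-Gaussian tails, and Theorem 3 needs a polylogarithmic number of traits. Delayed momentum is an extremal construction with large hidden variation, and we do not suggest that organisms use it. Theorem 1 shows that a familiar mechanism already achieves a quadratic speed-up.

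## 7 Supplemental Material

### 7.1 Selection on log-concave populations

Call a density $\pi(s)$ *$\omega$-log-concave* if $\pi(s)e^{|s|^2/2\omega}$ is log-concave. We use three standard facts [24, 25].

- The property is preserved by independent products and by log-concave reweighting. A surjective linear map $A$ replaces $\omega$ by $\|A\|^2\omega$.
- Such a density satisfies $\ln\mathbb Ee^{\lambda\cdot(s-\mathbb Es)}\le\omega|\lambda|^2/2$.
- The Wasserstein distance satisfies $W_2(\nu,\pi)\le\omega\|\nabla\ln(\nu/\pi)\|_{L^2(\nu)}$, by the Talagrand and logarithmic Sobolev inequalities.

**Lemma 1.** *Let $\pi$ be 1-log-concave, let $x=Xs$ with $\|X\|^2\le v\le1/2$, and let $V\in\mathcal V_\kappa$. Put $g=\nabla V(\bar x)$ and $\chi=v|g|+\sqrt{vd}$. Then $\pi$ is $v$-narrow, and*
$$\|\nabla V(x)-g\|_{L^2(S_V\pi)}\le2\chi,\qquad\sqrt v\,W_2(S_V\pi,\pi)\le2\chi.$$

*Proof.* Narrowness is the second fact. Let $r=\|x-\bar x\|_{L^2(S_V\pi)}$. The third fact gives $\sqrt v\,W_2\le v(|g|+r)$, and the triangle inequality gives $r\le\sqrt{vd}+\sqrt v\,W_2$. Hence $r\le2\chi$, and both claims follow. ∎

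### 7.2 Proof of Theorem 1

**Shape of the population.** Two-by-two matrices act on each of the $d$ coordinates. With $A=\begin{pmatrix}1&\beta\\0&\beta\end{pmatrix}$ we have $P=\frac12APA^T+\sigma^2\mathbf 1\mathbf 1^T$, and the eigenvalues of $P$ lie in $[cv,Cv]$. Put $s=P^{-1/2}(x,z)$ and $\tilde A=P^{-1/2}AP^{1/2}$. Then $x=Xs$ with $\|X\|^2=v$, and $\|\tilde A^j\|\le C(1+j)$.

If the parents $s_1,s_2$ are independent standard Gaussians, the child $s$ is also standard Gaussian. Moreover $s_i=\frac12\tilde A^Ts+\eta_i$, where $(\eta_1,\eta_2)$ is Gaussian and independent of $s$. Write $\pi_t=e^{-\Psi_t}N(0,I)$ and $U(s)=\Psi_t(s)+V(Xs)$. Then
$$e^{-\Psi_{t+1}(s)}\propto\mathbb E\exp\big(-U(\tfrac12\tilde A^Ts+\eta_1)-U(\tfrac12\tilde A^Ts+\eta_2)\big).$$
By induction and Prékopa's theorem, $\Psi_t$ is convex, so Lemma 1 applies. Mixtures of log-convex functions are log-convex, so the same formula shows that $\frac12s^TJ_ts-\Psi_t$ is convex, where
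$$J_0=0,\qquad J_{t+1}=\tfrac12\tilde A(J_t+X^TX)\tilde A^T.$$
Since $\|J_t\|\le Cv\sum_j2^{-j}(1+j)^2$, the gradient $\nabla\Psi_t$ is $Cv$-Lipschitz.

**Motion of the mean.** Integration by parts gives
$$\mathbb E_{\pi_t}[s+\nabla\Psi_t]=0,\qquad\mathbb E_{S_V\pi_t}[s+\nabla\Psi_t+X^T\nabla V]=0.$$
Subtract these and apply Lemma 1. Selection moves the mean of $(x,z)$ by $-(P_{11}g,P_{12}g)+O(v\chi)$.

Translate so that $\hat x=0$ and $V(0)=0$, and let $x,z$ now denote means. Define
$$\tau=1-\beta,\qquad h=\frac{\beta z}\tau,\qquad\eta=\frac{v(2-\beta^2)}{\tau(2+\beta)},\qquad\lambda=\frac\tau\eta,\qquad G=|g|+\chi.$$
Then $\eta\ge v$, $v/3\le\tau\eta\le v$ and $\lambda\ge\tau^2/v\ge\mu$. One generation gives
$$x'=x+\tau h+O(vG),\qquad x'+h'=x+h-\eta g+O(\eta\chi),$$
and hence $h'=\beta h-\eta g+O(vG+\eta\chi)$.

**Lyapunov function.** Let
$$\mathcal E=V(x)+\tfrac\lambda4|x+h|^2+\tfrac\lambda4|h|^2,\qquad R=g\cdot x+\lambda|h|^2.$$
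Strong convexity gives $\lambda|x|^2/8\le\mathcal E\le2\lambda\kappa R$. The three terms of $\mathcal E$ increase by at most
$$\begin{aligned}&\tau g\cdot h+C(vG^2+\tau^2|h|^2),\\&-\tfrac\tau2g\cdot(x+h)+C(\tau\chi|x+h|+vG^2),\\&-\tfrac{\lambda\tau}4|h|^2-\tfrac{\beta\tau}2g\cdot h+C(\tau^2|h|G+\tau\chi|h|+vG^2),\end{aligned}$$
respectively. The terms in $g\cdot h$ sum to $\frac{\tau^2}2g\cdot h$. To bound this and the error terms, use
$$|g|^2\le R,\qquad\tau|h|\le\sqrt{vR},\qquad|x|+|h|\le2\sqrt{\kappa R},\qquad v\le\tau\sqrt{\kappa v}.$$
For small $\kappa v$ we obtain
$$\mathcal E'-\mathcal E\le-\tfrac\tau4R+C\tau\sqrt{\kappa v}\,(R+vd)+C\tau\sqrt{\kappa vdR}\le-\tfrac\tau8R+C\tau\kappa vd.$$
Thus $\mathcal E'\le(1-\frac\eta{16\kappa})\mathcal E+C\tau\kappa vd$. Since $\mathcal E_0\le\lambda\kappa$, iterating proves the upper bound.

**Converse.** On the quadratic landscape every generation is Gaussian with covariance at most $P$. Return to the original coordinates. While $|\bar x|\le1/2$, selection moves each of $\bar x$ and $\bar z$ by at most $2\mu v$. Up to the first time that $|\bar x_t|\ge1/2$, we therefore have $|\bar z_t|\le2\mu v\min(t,1/\tau)$ and $|\bar x_t|\le4\mu vt\min(t,1/\tau)$. The lower bound follows. ∎

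### 7.3 Proof of Theorem 2

**Reduction to Equation 1.** Selection involves only block 0 and inheritance acts blockwise, so the blocks remain independent. Averaging two parents has squared norm $1/2$. The linear map in Equation 6 has squared norm at most $3+72/v^2\le2^n$. By induction, block $i$ is always $(2^{-i}v/3)$-log-concave. Lemma 1 therefore applies to block 0 divided by $\sqrt{v/3}$, and every generation is $v$-narrow.

In block 0, $\xi$ is Gaussian and independent of $(u,z)$, so $\mathbb E_{S_V\pi}\xi=-\frac v3\mathbb E_{S_V\pi}\nabla V$. By Lemma 1, selection moves the means of $u$ and $z$ by $O(\chi)$. Follow these means along one residue class of $t$ modulo $n$, and put $k=\lfloor t/n\rfloor$. They start at zero and satisfy
$$z_{k+1}=\beta z_k-\alpha\nabla V(y_k)+O(\chi_k),\qquad u_{k+1}=u_k+z_{k+1}+O(\chi_k),$$
where $y_k=u_k+\gamma z_k$ is the mean trait. Translate so that $\hat x=0$ and $V(0)=0$. Then $|y_0|\le1$ and $\chi_k\le v|y_k|+\sqrt{vd}$.

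**Lyapunov function.** The function $(V-\frac\mu2|\cdot|^2)/(1-\mu)$ is convex with 1-Lipschitz gradient and has minimum 0 at 0. It is therefore the Moreau envelope of a closed convex function $\varphi\ge0$ with $\varphi(0)=0$. Let $p_k$ be its gradient at $y_k$, and put $a_k=y_k-p_k$. Then
$$p_k\in\partial\varphi(a_k),\qquad|a_k|\le|y_k|,\qquad\varphi(a_k)\le|y_k|^2/2.$$

The combination $\zeta=\frac\theta{1-\mu}\big(u+\frac{\rho^2}{1-\rho^2}z\big)$ has bounded coefficients. Substituting Equation 2 gives
$$\zeta_{k+1}=\rho\zeta_k-p_k+O(\chi_k),\qquad y_{k+1}=\rho^2a_k+2\rho\zeta_{k+1}+O(\chi_k).$$
Redefine $\zeta_{k+1}$ so that the second equation is exact. For $k\ge1$ the first equation then has error $O(\chi_k+\chi_{k-1})$. By convexity,
$$\varphi(a_k)-\rho^2\varphi(a_{k-1})\le p_k\cdot(a_k-\rho^2a_{k-1})=\rho^2|\zeta_k|^2-|\rho\zeta_k-p_k|^2.$$
So $\mathcal E_k=(\varphi(a_{k-1})+|\zeta_k|^2)^{1/2}$ satisfies
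$$\mathcal E_{k+1}\le\rho\mathcal E_k+C(\chi_k+\chi_{k-1}),\qquad|y_k|\le\rho^2|y_{k-1}|+2\mathcal E_k,\qquad\mathcal E_1\le C(1+\sqrt{vd}).$$

Put $\lambda=\rho+9Cv/\theta$, which is at most $1-\theta/2$, and $M_k=C_1(\lambda^k+\sqrt{vd}/\theta)$ for a large absolute constant $C_1$. Suppose $\mathcal E_j\le M_j$ for $1\le j\le k$. Since $M_i\le\rho^{i-j}M_j$ for $i\le j$, we get $|y_j|\le3M_j/\theta$ for $j\le k$. Hence
$$\mathcal E_{k+1}\le\lambda M_k+2C\sqrt{vd}\le M_{k+1}.$$
By induction, $|y_k|\le3M_k/\theta$ for all $k$. ∎

### 7.4 Growth of information and proof of Theorem 5

In this subsection the inheritance system is arbitrary and $d\le v^{-1/2}$.

**Lemma 2.** *Let $\pi,\pi'$ be $v$-narrow. Let $V,V'$ be convex with $L$-Lipschitz gradients, where $4Lv\le1$, and suppose $|\nabla V(\bar x)|,|\nabla V'(\bar x')|\le G$. Then*
$$\sqrt{D(S_V\pi,S_{V'}\pi')}\le(1+2Lv)\sqrt{D(\pi,\pi')}+C(G+L)\sqrt v.$$

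*Proof.* Write $V(x)=V(\bar x)+\nabla V(\bar x)\cdot(x-\bar x)+2LvZ$, so that $0\le Z\le|x-\bar x|^2/4v$. Averaging the exponential form of narrowness over $\lambda\sim N(0,I/2v)$ gives $\mathbb E_\pi e^Z\le2^{d/2}$.

It follows that $\ln\mathbb E_\pi e^{s(Z-\mathbb EZ)}\le Cs^2d^2$ for $|s|\le1$. For $|s|\le1/2d$, this is Taylor's theorem together with $\mathbb Ee^{Z/d}\le\sqrt2$. For larger $|s|$, the left side is at most $|s|d$. By Cauchy–Schwarz and $vd^2\le1$,
$$\ln\mathbb E_\pi e^{s(V-\mathbb EV)}\le a^2s^2\quad\text{for }|s|\le\frac1{4Lv},\qquad a=C(G+L)\sqrt v.$$

Let $K=D_{KL}(\nu\|\pi)$. The Donsker–Varadhan inequality, optimized over this range of $s$, gives $\mathbb E_\nu V-\mathbb E_\pi V\le2a\sqrt K+4LvK$. Therefore
$$D_{KL}(\nu\|S_V\pi)=K+\mathbb E_\nu V+\ln\mathbb E_\pi e^{-V}\le\big((1+2Lv)\sqrt K+a\big)^2.$$
Apply this to both populations with the minimizing $\nu$ of Equation 3, and use Minkowski's inequality. ∎

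*Proof of Theorem 5.* Compare the landscapes $\frac\mu2|x\pm e|^2$ for a unit vector $e$. Lemma 2 applies with $L=\mu$ and $G=\mu(B+1)$, and reproduction does not increase $D$. Hence $\sqrt{D_t}\le C\mu B\sqrt v\,t\,e^{2\mu vt}$. For $t\le c\kappa/(Bv)$, Equation 4 shows that the two means are less than 1 apart. The two optima are 2 apart. ∎

For two parents we need a finer estimate. It says that a difference between landscapes, first encountered at time $t_0$, takes about $2\log_2(1/v)$ generations to affect the mean.

**Lemma 3.** *Let $v\le c$. Let $\pi_t,\pi_t'$ evolve under the same inheritance system, selected in generation $t$ by convex functions $V_t,V_t'$ with 1-Lipschitz gradients. Assume that all these populations are $v$-narrow and that $|\nabla V_t(\bar x_t)|,|\nabla V'_t(\bar x_t')|\le2v^{-1/4}$. Normalize so that $V_t(\bar x_t)=V'_t(\bar x_t)=0$.*

*Let $t_0\le v^{-1/5}$, $2^{n/2}\le1/v$ and $\sqrt v\le\ell\le1$. Suppose that for $t<t_0+n$,*
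$$\|V_t-V_t'\|_{L^4(\pi_t)}\le2\sqrt v\,\big(\ell_t+|\bar x_t-\bar x_t'|\big),\qquad\ell_t=\begin{cases}v2^{-t_0},&t<t_0,\\\ell,&t\ge t_0.\end{cases}\tag{7}$$
*Then $|\bar x_t-\bar x'_t|\le C2^{n/2}v\ell$ for all $t\le t_0+n$.*

*Proof.* Consider a generation in which $H\le1$, and drop the index $t$. Then $D\le2H^2$, so Equation 4 gives $|\bar x-\bar x'|\le3\sqrt vH$.

Let $w=e^{-V}$ and $w'=e^{-V'}$. By convexity each is at most $e^Y$ for some $Y=\lambda\cdot(x-\bar x)$ with $|\lambda|\le3v^{-1/4}$. Under either population,
$$\ln\mathbb Ee^{sY}\le9|s|v^{1/4}+5s^2v^{1/2}.$$
So $w$ and $w'$ have bounded second moments, and the event $w'>\exp(v^{1/8})$ has probability at most $\exp(-cv^{-1/4})$ under either population. Jensen's inequality and smoothness give $\mathbb E_\pi w,\ \mathbb E_{\pi'}w'\ge1-Cv^{1/4}$.

Splitting on that event and using Cauchy–Schwarz,
$$\|\sqrt{w'}(\sqrt\pi-\sqrt{\pi'})\|_2\le(1+Cv^{1/8})H+C\exp(-cv^{-1/4}).$$
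Since $|\sqrt w-\sqrt{w'}|\le\frac12(\sqrt w+\sqrt{w'})|V-V'|$, we also have
$$\|(\sqrt w-\sqrt{w'})\sqrt\pi\|_2\le C\|V-V'\|_{L^4(\pi)}.$$
The sum of these bounds controls $\|\sqrt{w\pi}-\sqrt{w'\pi'}\|_2$. Normalizing two vectors $a,b$ multiplies their distance by at most $(\|a\|\|b\|)^{-1/2}$, and mating contributes a factor of at most $\sqrt2$. With Equation 7 we obtain, whenever $H_t\le1$,
$$H_{t+1}\le\sqrt2\,(1+Cv^{1/8})H_t+C\sqrt v\,\ell_t+C\exp(-cv^{-1/4}).\tag{8}$$

Since $H_0=0$ and $t_0\le v^{-1/5}$, Equation 8 gives $H_t\le v\le\sqrt v\,\ell$ for $t\le t_0$. Since $nv^{1/8}$ is bounded, it then gives
$$H_t\le C2^{(t-t_0)/2}\sqrt v\,\ell$$
for $t_0\le t\le t_0+n$, up to and including the first time $t_1$ at which $H_t>1/2$.

If such a time occurs, then $H_{t_1}\le1$ by Equation 8. From then on Lemma 2 gives $\sqrt{D_{t+1}}\le\sqrt2(1+2v)\sqrt{D_t}+Cv^{1/4}$, so
$$\sqrt{D_t}\le C2^{(t-t_1)/2}\le2C\,2^{(t-t_1)/2}H_{t_1}.$$
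In every case $\sqrt{D_t}\le C2^{n/2}\sqrt v\,\ell$, and Equation 4 completes the proof. ∎

### 7.5 Proof of Theorem 3

**The landscapes.** We adapt the construction of [16]. Put $p_j=\theta q^{j-1}$ and $r_j=\delta\theta p_j$, and note that $1-q^2>\theta$. Define vectors $a_i\in\mathbb R^N$ and numbers $b_i$ by
$$a_i=(\mu p_1,\dots,\mu p_{i-1},\theta p_i,0,\dots,0),\qquad b_i=\frac{p_i^2}{1-\mu}\Big(\theta-\frac\mu{1-q^2}\Big)\qquad(i<N),$$
$$a_N=\mu\big(p_1,\dots,p_{N-1},\,p_N/\sqrt{1-q^2}\big),\qquad b_N=0.$$
The $j$-th entry of every $a_i$ lies in $[0,\theta p_j]$, and $|a_i|^2\le\mu(p_1^2-p_i^2)+\mu p_i^2=\mu^2$. For a probability vector $\omega$, write $a(\omega)=\sum_i\omega_ia_i$, and set
$$\Phi(y)=\max_\omega\Big\{\sum_i\omega_ib_i-a(\omega)\cdot y-\frac{|a(\omega)|^2}{2(1-\mu)}\Big\}.$$
Up to reflection, $\Phi$ is the conjugate of a $\frac1{1-\mu}$-strongly convex function. It is therefore convex, and its gradient $-a(\omega)$, taken at any maximizer, is $(1-\mu)$-Lipschitz.

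Let $e_1,\dots,e_N\in\mathbb R^d$ be orthonormal vectors, to be chosen below. Write $x^j=e_j\cdot x$ and
$$U_k(x)=\tfrac\mu2|x|^2+\Phi(x^1,\dots,x^k,0,\dots,0),\qquad0\le k\le N.$$
The function $U_k$ depends only on $e_1,\dots,e_k$. It belongs to $\mathcal V_\kappa$ because $|\nabla\Phi|\le\mu$. We need three further properties.

**(a)** $|U_k(x)-U_{k-1}(x)|\le\theta p_k|x^k|$. This follows from $|\partial_k\Phi|\le\theta p_k$.

**(b)** The minimizer of $U_N$ has $e_N\cdot\hat x\ge p_N$. Indeed, at $y=a_N/\mu$ we have $(a_i-a_N)\cdot y=(1-\mu)b_i$ for all $i$. This is the first-order condition for the maximum to occur at $\omega_N=1$. Hence $\mu y+\nabla\Phi(y)=0$.

**(c)** For $k\ge2$, $U_k(x)=U_{k-1}(x)$ whenever $|x^{k-1}|,|x^k|\le r_{k-1}$.

To prove (c), let $|y_{k-1}|,|y_k|\le r_{k-1}$ and $y_j=0$ for $j>k$. Moving weight from an index $i\ge k$ to $k-1$ changes the objective at the rate
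$$b_{k-1}-b_i-(a_{k-1}-a_i)\cdot\Big(y+\frac{a(\omega)}{1-\mu}\Big).$$
The vector $a_{k-1}-a_i$ is zero before position $k-1$, equals $(\theta-\mu)p_{k-1}$ there, and is nonpositive afterwards. Hence
$$(a_{k-1}-a_i)\cdot a(\omega)\le\theta(\theta-\mu)p_{k-1}^2,\qquad|(a_{k-1}-a_i)\cdot y|\le2\delta\mu p_{k-1}^2.$$
On the other hand,
$$b_{k-1}-b_i\ge(1-q^2)b_{k-1}=\frac{\theta(\theta-\mu)+2\delta\mu}{1-\mu}\,p_{k-1}^2.$$
The rate is therefore positive. Every maximizer is supported on indices below $k$, so $\partial_k\Phi(y)=0$. Integrating in $y_k$ proves (c).

**Choosing the directions.** Let $\bar x_t^{(k)}$ be the mean trait on $U_k$. Having chosen $e_1,\dots,e_{k-1}$, choose $e_k$ orthogonal to them and to $\bar x_t^{(k-1)}$ for all $t\le kn$. This is possible because $N(n+1)<d$. We claim that
$$|e_k\cdot\bar x_t^{(k)}|\le r_k/2\quad\text{for }t\le kn.\tag{9}$$

We argue by induction, applying Lemma 3 to $V=U_{k-1}$ and $V'=U_k$ with $t_0=(k-1)n$ and $\ell=\theta p_k$. The hypothesis of the theorem gives $t_0\le v^{-1/5}$ and $r_N^2/v\ge c^{-1}N\log_2(1/v)$. In particular $\ell\ge r_N\ge\sqrt v$.

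For $t\le kn$, the coordinate $x^k$ has mean zero under $\pi_t$, so the two landscapes agree at $\bar x_t$. Narrowness gives $\|x^k\|_{L^4}\le2\sqrt v$ and $\|x^k\|_{L^8}\le3\sqrt v$. Property (a) now gives Equation 7 for $t\ge t_0$.

For $t<t_0$, property (c) and the induction hypothesis show that $U_k\ne U_{k-1}$ with probability at most $4e^{-r_N^2/8v}$. By Hölder's inequality,
$$\|U_k-U_{k-1}\|_{L^4(\pi_t)}\le C\sqrt v\,e^{-r_N^2/64v}\le2\sqrt v\cdot v2^{-t_0}.$$
So Lemma 3 applies, and for $t\le kn$,
$$|\bar x_t^{(k)}-\bar x_t^{(k-1)}|\le C2^{n/2}v\,\theta p_k\le r_k/2,$$
provided the constant in the definition of $n$ is small enough. This proves Equation 9.

On $U_N$, Equation 9 and property (b) give $|\bar x_t-\hat x|\ge p_N/2\ge q^N/(2\sqrt\kappa)$ for all $t\le Nn$. ∎

### 7.6 Proof of Theorem 6

**Part 1.** Log fitness is linear in the trait, so all generations are Gaussian and obey the variance bounds of Section 7.3. Selection shifts the mean of $\xi$ by exactly $\frac v3f(\bar x)$, and the mean of $(u,z)$ by $O(v|f(\bar x)|)$. Up to this last error, the means follow Popov's method [21, 22]:
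$$z'=\alpha f(y),\qquad u'=u+z',\qquad y=u+z.$$
Take $\hat x=0$ and let $\mathcal E(u,z)=|u|^2+2|z'-z|^2$. For the exact method,
$$|u'|^2=|u|^2+2z'\cdot y+|z'-z|^2-|z|^2,\qquad2z'\cdot y\le-\alpha\mu|u|^2+2\alpha\mu|z|^2,$$
$$2|z''-z'|^2\le2\alpha^2|2z'-z|^2\le16\alpha^2|z'-z|^2+4\alpha^2|z|^2.$$
With $\alpha=1/6$ these give $\mathcal E'\le(1-\mu/6)\mathcal E$. The function $\sqrt{\mathcal E}$ is $C$-Lipschitz and comparable to $|(u,z)|$. The error therefore adds at most $Cv$ to its contraction factor, which proves the claim.

**Part 2.** Part 1 gives the upper bound. For the lower bound, put $q=(1-\mu)(1-2\mu)$, $p_j=\theta q^{j-1}$ and $\phi_j(s)=\min\{(s-\mu p_j)_+,p_j\}$. Define $f_0(y)=-y/2$ and
$$f_k(y)=\tfrac12\Big(p_1e_1+(1-2\mu)\sum_{j<k}\phi_j(e_j\cdot y)\,e_{j+1}-y\Big).$$
Each $f_k$ lies in $\mathcal F_\kappa$ and has its zero at $\sum_{j\le k}p_je_j$. Also $|f_k-f_{k-1}|\le p_k$, and for $k\ge2$ the two maps agree where $e_{k-1}\cdot y\le\mu p_{k-1}$.

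Let $n=\lfloor2\log_2(c\mu/v)\rfloor$, take the largest $N$ with $(1-\mu)p_N>\varepsilon$, and choose the $e_k$ as in Section 7.5. For the populations on $f_{k-1}$ and $f_k$,
$$V_t-V_t'=(x-\bar x_t)\cdot\big(f_k(\bar x'_t)-f_{k-1}(\bar x_t)\big).$$
Its $L^4(\pi_t)$ norm is at most $2\sqrt v\,\big(|f_k(\bar x_t)-f_{k-1}(\bar x_t)|+|\bar x_t-\bar x_t'|\big)$. Induction using Lemma 3, with $t_0=(k-1)n$ and $\ell=p_k$, gives $|e_k\cdot\bar x_t^{(k)}|\le\mu p_k$ for $t\le kn$. On $f_N$ the error thus exceeds $\varepsilon$ through generation $Nn$. Since $\ln(1/q)\le4\mu$, the claim follows.

**Part 3.** On this landscape Popov's method has characteristic polynomial $\lambda^2-(1+2i\alpha)\lambda+i\alpha$. Its roots satisfy
$$|\lambda|^2=\tfrac12\big(1\pm\sqrt{1-4\alpha^2}\big)<1.$$
The method is therefore a contraction in a fixed norm, and remains one under relative errors of size $O(v)$. In the infinitesimal model, $\bar x_t-\hat x$ is multiplied by $1+iv$ in each generation. ∎

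### 7.7 Proof of Theorem 7

In this proof implied constants may depend on $\kappa$, $d$ and $k$. Let $m=\lceil v^{-2}\rceil$. A type has one block $(u,z,\xi)$ and a clock, which divides time into rounds of $n=\lceil8\log_2(1/v)\rceil$ generations. Initially $u=z=0$.

In the first generation of a round, each $\xi$ is drawn uniformly from $\{\pm\sqrt{v/3}\}^d$ and the trait is $u+\gamma z+\xi$. In the other generations, a child receives the average of its parents' blocks and the trait is $u+\gamma z$. The next round starts by updating $(u,z)$ as in Equation 6, with the parameters of Equation 2.

Suppose that at the start of a round the pairs $(u,z)$ are bounded and have diameter at most $v^2$. Let $g$ be the gradient of $V$ at the mean of $u+\gamma z$. Fitness in the first generation is proportional to $1-g\cdot\xi+O(v)$. By Chebyshev's inequality, the fitness-weighted mean of $\xi$ is $-\frac v3g+O_P(v^{3/2})$.

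During the round the pairs $(u,z)$ stay in their initial convex hull, so later relative fitnesses are $1+O(v^2)$. The mean of $\xi$ therefore changes by $O(nv^2)$ plus a martingale of variance $O(nv/m)$. It ends at $-\frac v3g+o_P(v)$.

Each generation multiplies the expected empirical variance of the block by at most $\frac12+O(\sqrt v)$. Squared diameter is at most $4m$ times the empirical variance, so at the end of the round it is $O_P(mv2^{-n})=O_P(v^7)$. After the update, the pairs $(u,z)$ have diameter $O_P(v^{5/2})=o_P(v^2)$, and they have taken one step of Equation 1 up to $o_P(1)$.

By induction, after $k$ rounds all traits lie within $o_P(1)$ of the $k$-th triple momentum iterate. By Section 7.3 with zero errors, that iterate lies within $C\sqrt\kappa\rho^k$ of $\hat x$. ∎
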